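# Convergence to local minimizers in proximal distance covariance estimation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The proximal distance algorithm of Xu and Lange estimates a sparse covariance matrix by taking one scoring step on a distance-penalized Gaussian likelihood and then raising the penalty $\rho_k$. Its existing guarantee holds the penalty fixed and concerns only limit points. We analyse every nondecreasing penalty schedule. If the sample covariance is nonsingular and $\sum_k1/\rho_k=\infty$, then from any initial point the iterates stay in a compact subset of the positive definite cone, and for almost every sample the entire sequence converges. When the penalty tends to infinity, the limit from almost every initial point is a strict local minimizer of the sparsity-constrained problem. If instead $\sum_k1/\rho_k<\infty$, as for the geometric schedule used in practice, then from almost every initial point no limit point is even critical. We also find the exact order of convergence. For nearly feasible starts and a large initial penalty, the results extend to $p>n$, down to the smallest sample size at which the constrained estimator exists.

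*Some key words*: Covariance; Distance penalty; Łojasiewicz inequality; Penalty schedule; Proximal algorithm; Saddle point; Sparse estimation.

&nbsp;

Zeros in a Gaussian covariance matrix represent marginal independence, and likelihood estimation with an unknown pattern of zeros is non-convex in both its loss and its constraint. Xu & Lange (2017) replace the constraint by a squared distance penalty and minimize quadratic surrogates of the resulting objective. In its published form (Xu & Lange, 2022), their main theorem assumes a fixed penalty, exact line search and a nonsingular sample covariance. It states that the iterates are bounded and positive definite, and that their limit points are stationary for the penalized objective. Sparsity is enforced only as the penalty tends to infinity, however, and their implementation multiplies the penalty by 1.2 at each iteration. Xu & Lange (2017) leave the analysis of these changing objectives open.

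Other work does not settle the question. Keys et al. (2019) and Landeros et al. (2022) prove convergence of the entire proximal distance sequence for subanalytic problems, with a fixed penalty and exact minimization of a true majorizer. Jiang & Xu (2022) interpret $1/\rho_k$ as a learning rate and treat $\rho_k\propto k^\beta$ for $1/2<\beta\le1$, assuming a convex constraint and a convex loss with Lipschitz gradient. Zhang et al. (2025) study a related single-loop method that allows non-convex sets. In that case they assume a Lipschitz gradient and a bounded domain, and obtain stationarity along a constructed subsequence. The covariance likelihood has neither property. Moreover, thresholding can destroy positive definiteness, so a growing penalty may pull the iterates toward the singularities of the likelihood.

We show that this pull is harmless whenever $\sum_k1/\rho_k=\infty$, however irregular the schedule. The main tool is a lower bound on the scoring decrement that holds up to the boundary of the cone. We then identify the limit as a strict local minimizer of the constrained problem, and show that the condition on the schedule is necessary.

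## 1. BACKGROUND AND PENALIZED FORMULATION

Let $X$ be an $n\times p$ data matrix and $S=X^TX/n$. Symmetric matrices carry the inner product $\langle U,V\rangle=\operatorname{tr}(UV)$ and the Frobenius norm $\|\cdot\|$, and $\mathcal P$ denotes the positive definite cone. The loss is
$$L(\Sigma)=\ln\det\Sigma+\operatorname{tr}(\Sigma^{-1}S)\qquad(\Sigma\in\mathcal P),$$
with $L=\infty$ elsewhere. Writing $H_\Sigma V=\Sigma^{-1}V\Sigma^{-1}$, we have $\nabla L(\Sigma)=H_\Sigma(\Sigma-S)$.

Fix a sparsity level $m\le p(p-1)/2$. A *pattern* $E$ is a set of $m$ unordered pairs of distinct indices. Let $V_E$ be the space of symmetric matrices whose off-diagonal entries vanish outside $E$, let $\Pi_E$ be the orthogonal projection onto $V_E$, and let $\mathcal C=\bigcup_EV_E$. The constrained problem and its penalized version are
$$\text{minimize } L(\Sigma)\ \text{ subject to }\Sigma\in\mathcal C,\tag{1}$$
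$$\text{minimize } f_\rho(\Sigma)=L(\Sigma)+\frac\rho2\operatorname{dist}(\Sigma,\mathcal C)^2.\tag{2}$$

A pattern is *active* at $\Sigma$ if $\Pi_E\Sigma$ is a nearest point of $\mathcal C$ to $\Sigma$. We call $\Sigma\in\mathcal P$ *critical at level* $\rho<\infty$ if
$$\nabla L(\Sigma)+\rho(\Sigma-\Pi_E\Sigma)=0$$
for some active $E$. This is the stationarity condition of Xu & Lange (2022). We call it *critical at level* $\infty$ if $\Sigma\in V_E$ and $\Pi_E\nabla L(\Sigma)=0$ for some $E$. Every local minimizer of (1) is critical at level $\infty$.

## 2. SEQUENTIAL UNCONSTRAINED MINIMIZATION

### 2·1. *The surrogate and its minimizer*

A *schedule* is a positive nondecreasing sequence $\rho_k$, with limit $\rho_\infty\le\infty$. Put $\alpha_k=1/\rho_k$ and $\alpha_\infty=\lim\alpha_k$. At iteration $k$ the algorithm chooses any pattern $E_k$ active at $\Sigma_k$ and sets $P_k=\Pi_{E_k}\Sigma_k$. It majorizes the squared distance by $\|\Sigma-P_k\|^2$ and replaces $L$ by its scoring approximation. Minimizing this surrogate gives the direction $v_k$ in
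$$g_k=\nabla L(\Sigma_k)+\rho_k(\Sigma_k-P_k),\qquad v_k=-(H_{\Sigma_k}+\rho_kI)^{-1}g_k,\qquad \Sigma_{k+1}=\Sigma_k+\eta_kv_k.\tag{3}$$
Rearranging,
$$\Sigma_k+v_k=P_k-\alpha_kG_{E_k}(\Sigma_k,\alpha_k),\qquad G_E(\Sigma,\alpha)=(I+\alpha H_\Sigma)^{-1}H_\Sigma(\Pi_E\Sigma-S).\tag{4}$$
Since $G_E(\cdot,0)=\nabla L$ on $V_E$, a unit step under a large penalty resembles a gradient step of size $\alpha_k$.

### 2·2. *Backtracking*

Define the decrement $\delta_k\ge0$ by $\delta_k^2=-\langle g_k,v_k\rangle$, and fix $\sigma\in(0,1/4]$. The *Armijo step* $\bar\eta_k$ is the first $\eta$ among $1,1/2,1/4,\ldots$ with
$$f_{\rho_k}(\Sigma_k+\eta v_k)\le f_{\rho_k}(\Sigma_k)-\sigma\eta\delta_k^2.\tag{5}$$
A step $\eta_k\in[0,1]$ is *admissible* if it decreases $f_{\rho_k}$ at least as much as $\bar\eta_k$ does. Both the Armijo step and exact line search are admissible.

A *halving rule* is any rule that chooses $\eta_k\in\{1,1/2,\ldots\}$ with $\Sigma_{k+1}\succ0$, and takes $\eta_k=1$ whenever (5) holds with $\eta=1$ and $\sigma=1/4$. Examples are the Armijo rule and the step-halving of Xu & Lange (2022), whether the latter tests for descent or only for positive definiteness.

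### 2·3. *Convergence*

The following result is proved in Appendix 1.

THEOREM 1. *Let $S\succ0$ and $\Sigma_0\succ0$. Consider (3) with admissible steps and any schedule satisfying $\sum_k\alpha_k=\infty$.*

*(a) The iterates lie in a compact subset of $\mathcal P$, they satisfy $\operatorname{dist}(\Sigma_{k+1},\mathcal C)=O(\alpha_k)$, and every limit point is critical at level $\rho_\infty$.*

*(b) If $\sum_k\alpha_k(\alpha_k-\alpha_\infty)^\theta<\infty$ for some $\theta\in(0,1)$, then $\sum_k\|\Sigma_{k+1}-\Sigma_k\|<\infty$, so the entire sequence converges.*

*(c) If the critical points at level $\rho_\infty$ are isolated, then the entire sequence converges without further conditions on the schedule.*

Part (a) with a constant schedule contains the theorem of Xu & Lange (2022). Part (b) holds for every nonsingular $S$. It covers all eventually constant schedules, as well as $\rho_k\asymp k^\beta$ for $1/2<\beta\le1$.

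The hypothesis of part (c) holds almost surely. Call $S\succeq0$ *generic* if, for every $E$ and every $\Sigma\in V_E\cap\mathcal P$ with $\Pi_E\nabla L(\Sigma)=0$, the Hessian of $L|_{V_E}$ at $\Sigma$ is nonsingular and all entries of $\Sigma$ indexed by $E$ are nonzero. For generic $S$, the critical points at level $\infty$ are isolated. Put $\nu=\min(p,m+1)$.

PROPOSITION 1. *Suppose that $X$ has a Lebesgue density. If $n\ge\nu$, then $S$ is almost surely generic. If $n\ge p$ and $\rho<\infty$ is given, then the critical points at level $\rho$ are almost surely isolated.*

The next theorem shows that the divergence of $\sum_k\alpha_k$ decides whether the algorithm solves (1) locally.

THEOREM 2. *Let $S$ be generic and fix a schedule with $\rho_\infty=\infty$. For Lebesgue-almost every $\Sigma_0\in\mathcal P$, the following hold however ties among active patterns are broken.*

*(a) If $\sum_k\alpha_k=\infty$, $S\succ0$ and Armijo steps are used, then $\Sigma_k$ converges to a strict local minimizer of (1). The limit has exactly $m$ nonzero entries above the diagonal, and $E_k$ is their pattern for all large $k$.*

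*(b) If $\sum_k\alpha_k<\infty$, then under any halving rule no limit point of $\Sigma_k$ is critical at level $\infty$.*

Part (b) applies to the published algorithm with $\rho_k=0.1\times1.2^k$. In both parts, any absolutely continuous perturbation of the initial point within $\mathcal P$ avoids the exceptional set with probability one. Proposition 1, Theorem 2 and the results of the next section are proved in Appendix 2.

## 3. RATES AND HIGH-DIMENSIONAL DATA

### 3·1. *Rate of convergence*

PROPOSITION 2. *Let $S\notin\mathcal C$ be generic and $\rho_\infty=\infty$. Suppose that under a halving rule $\Sigma_k$ converges to a point $\Sigma_*\in V_E$ that is critical at level $\infty$. Then*
$$\rho_k\operatorname{dist}(\Sigma_{k+1},\mathcal C)\to\|\nabla L(\Sigma_*)\|>0.$$
*If, in addition, $\limsup_k(\rho_{k+1}-\rho_k)$ is less than the smallest eigenvalue of the Hessian of $L|_{V_E}$ at $\Sigma_*$, then $\|\Sigma_k-\Sigma_*\|\asymp1/\rho_k$.*

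Suppose $S\notin\mathcal C$ in Theorem 2(a). The schedule $\rho_k=(k+1)^\beta$ with $0<\beta<1$ then has error of exact order $k^{-\beta}$, and $\rho_k=(k+3)/\ln(k+3)$ has error of exact order $(\ln k)/k$. The exponent one cannot be exceeded. From almost every initial point, convergence to a critical point forces $\sum_k\alpha_k=\infty$ by Theorem 2(b), and hence $\sum_k\|\Sigma_k-\Sigma_*\|=\infty$ by Proposition 2.

### 3·2. *More variables than observations*

When $S$ is singular, $f_\rho(S+tI)\to-\infty$ as $t\downarrow0$, so none of the penalized problems (2) has a solution. The algorithm nevertheless converges if it starts near the constraint set with a large enough penalty.

THEOREM 3. *Suppose that all principal submatrices of $S$ of order $\nu$ are nonsingular. Let $\Omega\in\mathcal C\cap\mathcal P$, for instance $\Omega=\operatorname{diag}(S)$. There exist $\epsilon>0$ and $\bar\rho<\infty$ such that, for $\|\Sigma_0-\Omega\|\le\epsilon$ and $\rho_0\ge\bar\rho$, Theorems 1 and 2 hold without the assumption $S\succ0$. Moreover, every halving rule then takes $\eta_k=\bar\eta_k=1$ for all $k$.*

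If $X$ has a density, the hypothesis holds almost surely as soon as $n>m$, however large $p$ is.

The requirement $n\ge\nu$ is sharp, in the sense that (1) has no solution when $n<\nu$. This is the likelihood threshold of Drton et al. (2019), and we recall why it is necessary. If $n<\nu$, there is a vector $z\ne0$ with $Sz=0$ whose support $J$ has at most $m+1$ elements. Let $Q$ be the matrix of the quadratic form
$$x\mapsto\sum_{i,j\text{ consecutive in }J}(x_i/z_i-x_j/z_j)^2+\sum_{i\notin J}x_i^2 .$$
Then $Q\in\mathcal C$ is positive semidefinite with kernel spanned by $z$, so $L(Q+tI)\to-\infty$ as $t\downarrow0$.

## 4. DISCUSSION

The penalty parameter controls both feasibility and step size. Feasibility requires $\rho_k\to\infty$, while reaching a critical point requires $\sum_k1/\rho_k=\infty$. For almost all data and initial points, these two conditions suffice to produce a strict local maximizer of the sparse likelihood. Growth slightly slower than linear is optimal in the exponent of the convergence rate.

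The results have limits. They concern local optimality, and they do not bound the statistical error of the limit. Theorem 2(b) does not quantify the distance from criticality, which may be small in practice. From arbitrary initial points we need the sufficient decrease condition (5), although $\sigma$ may be arbitrarily small. For a null set of samples combined with schedules outside Theorem 1(b), we prove only that all limit points are critical. Finally, when $n<\nu$ one may replace $S$ by $S+tI$, as Xu & Lange (2022) suggest. Theorem 1 then applies, but we have not shown that this matrix is generic.

## APPENDIX 1

### *Proof of Theorem 1*

We use the following classical result.

THEOREM A1 (Łojasiewicz, 1963). *If $h$ is real analytic near $x_*$, then there exist $\theta\in(0,1)$ and $C$ such that $|h(x)-h(x_*)|^\theta\le C\|\nabla h(x)\|$ for all $x$ near $x_*$.*

Write
$$N_k=\Sigma_k-P_k,\qquad d_k=\|N_k\|,\qquad\tau_k=\|\Sigma_k^{-1}\|,\qquad\|V\|_\Sigma^2=\langle V,H_\Sigma V\rangle.$$
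We drop $k$ when discussing a single step. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $p$, $S$ and $\sigma$ unless stated otherwise. We will use the elementary facts
$$\|H_\Sigma V\|\le\tau^2\|V\|,\quad \|V\|_\Sigma\le\tau\|V\|,\quad\|\nabla L\|\le\tau+\|S\|\tau^2,\quad\delta^2=\|v\|_\Sigma^2+\rho\|v\|^2,\quad\|v\|\le\alpha\|g\|.$$
If $S\succeq sI$ with $s>0$, then $L(\Sigma)\ge\sum_i(\ln\lambda_i+s/\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Sigma$. In that case $L$ is bounded below and its sublevel sets are compact subsets of $\mathcal P$. Lemmas A1–A3 and A6 require only $S\succeq0$.

LEMMA A1. *If $\eta\in(0,1]$ satisfies $\eta\|v\|_\Sigma\le1/2$ and $8\eta\|S\|\tau^3\le\tau^2+\rho$, then $\Sigma+\eta v\succeq\Sigma/2$ and (5) holds with $\sigma=1/4$. Consequently*
$$\bar\eta\gtrsim\min\{1,\ 1/\delta,\ (\tau^2+\rho)/\tau^3\}.$$

*Proof.* The matrix $Y=\eta\Sigma^{-1/2}v\Sigma^{-1/2}$ has norm at most $1/2$. Hence $I+Y\succeq I/2$, $\ln\det(I+Y)\le\operatorname{tr}Y$ and $(I+Y)^{-1}\preceq I-Y+2Y^2$. Combining these with $\operatorname{tr}(\Sigma^{-1}S)\le\tau\|S\|$ and $\operatorname{dist}(\Sigma+\eta v,\mathcal C)\le\|N+\eta v\|$ gives
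$$f_\rho(\Sigma+\eta v)\le f_\rho(\Sigma)-\eta\delta^2+2\eta^2\tau\|S\|\,\|v\|_\Sigma^2+\tfrac12\eta^2\rho\|v\|^2 .$$
Since $\|v\|_\Sigma^2\le\delta^2\tau^2/(\tau^2+\rho)$, the last two terms are at most $\eta\delta^2/4$ and $\eta\delta^2/2$ respectively. The bound on $\bar\eta$ follows from $\|v\|_\Sigma\le\delta$. □

LEMMA A2. *There is a constant $C_0$, depending only on $p$ and $S$, with the following property. Suppose that $B\ge1$ and*
$$\tau_k\le B,\qquad d_k\le1/(4B),\qquad\rho_k\ge C_0B^3.\tag{A1}$$
*Then (5) holds with $\eta=1$ and $\sigma=1/4$, and $\|v_k+N_k\|\lesssim B^2\alpha_k$. Also $\|\nabla L\|\lesssim B^2$ on the segment from $\Sigma_k$ to $\Sigma_k+v_k$, and every admissible step gives $d_{k+1}\lesssim B^2\alpha_k$.*

*Proof.* Put $a=B^2/\rho$. The identity $v+N=(H_\Sigma+\rho I)^{-1}(H_\Sigma N-\nabla L)$ gives $\|v+N\|\lesssim a$. For large $C_0$ we therefore have $\|v\|_\Sigma\le1/4+B\|v+N\|\le1/2$, and Lemma A1 applies with $\eta=1$. All matrices on the segment dominate $\Sigma/2$, which gives the gradient bound.

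Since $\operatorname{dist}\{P+(1-\eta)N,\mathcal C\}\ge(1-\eta)d$ and $\Sigma+\eta v=P+(1-\eta)N+\eta(v+N)$, we have $(1-\eta)d\lesssim d_{k+1}+a$. Hence $(1-\eta)\|v\|\lesssim d_{k+1}+a$. An admissible step does at least as well as the unit step, so
$$\tfrac12\rho d_{k+1}^2\le L(\Sigma+v)-L(\Sigma+\eta v)+\tfrac12\rho\|v+N\|^2\lesssim B^2(d_{k+1}+a)+\rho a^2.$$
Thus $d_{k+1}^2\lesssim a(d_{k+1}+a)$, which implies $d_{k+1}\lesssim a$. □

To compare successive objectives, define
$$U_{k+1}=L(\Sigma_{k+1})+\tfrac12\rho_kd_{k+1}^2,\qquad D_k=L(\Sigma_k)+\tfrac12\rho_kd_k^2-U_{k+1}.$$
For admissible steps, $D_k\ge\sigma\bar\eta_k\delta_k^2\ge0$. We also need a version of the loss that ignores large eigenvalues:
$$\tilde L(\Sigma)=L(\Sigma)-\ln\det(I+\Sigma)+\kappa=\operatorname{tr}(\Sigma^{-1}S)-\ln\det(I+\Sigma^{-1})+\kappa.$$
When $S\succ0$, we choose the constant $\kappa$ so that $\tilde L\ge1$ and $\tilde L\asymp1+\tau$ on $\mathcal P$. Define $\tilde U_k$ and $\tilde D_k$ with $\tilde L$ in place of $L$. The gradient of $\ln\det(I+\Sigma)$ has norm at most $p^{1/2}$ on $\mathcal P$, so
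$$\tilde D_k\ge D_k-p^{1/2}\|v_k\|.\tag{A2}$$
Call $k\ge1$ *regular* if $\rho_k\le2\rho_{k-1}$, and a *jump* otherwise.

LEMMA A3. *Suppose that (A1) holds at $k-1$ and $k$ with the same $B$, and that both steps are admissible. Then, for a constant $C_1$ depending only on $p$ and $S$,*
$$U_{k+1}\le U_k+C_1B^4(\alpha_{k-1}-\alpha_k)-\begin{cases}D_k,&k\text{ regular},\\0,&k\text{ a jump}.\end{cases}$$
*The same inequality holds for $\tilde U$ and $\tilde D$. At a jump, $\|v_k\|\lesssim B^2(\alpha_{k-1}-\alpha_k)$.*

*Proof.* Lemma A2 gives $d_k\lesssim B^2\alpha_{k-1}$. For regular $k$,
$$U_{k+1}+D_k-U_k=\tfrac12(\rho_k-\rho_{k-1})d_k^2\lesssim B^4(\rho_k-\rho_{k-1})\alpha_{k-1}\alpha_k=B^4(\alpha_{k-1}-\alpha_k).$$
At a jump, $\alpha_{k-1}\le2(\alpha_{k-1}-\alpha_k)$. Lemma A2 gives $\|v_k\|\lesssim B^2\alpha_{k-1}$, and hence
$$U_{k+1}-U_k\le L(\Sigma_{k+1})-L(\Sigma_k)+\tfrac12\rho_kd_{k+1}^2\lesssim B^4\alpha_{k-1}.$$
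The gradient of $\tilde L$ obeys the same bound as that of $L$ on the segment, so the argument also applies to $\tilde L$. □

The next estimate remains valid arbitrarily close to the boundary of the cone. It exploits the fact that the diagonal is unconstrained. Put $A_k=\rho_kd_k+\tau_k^2$.

LEMMA A4. *Let $S\succ0$. There is a constant $\bar A\ge1$, depending only on $p$, $S$ and $\sigma$, such that if $A\ge\bar A$, $\rho\ge\bar A$ and the step is admissible, then*
$$\delta^2\gtrsim\min(A,A^2/\rho),\qquad\tilde D\gtrsim\min(\delta,\delta^2).$$

*Proof.* Let $s$ be the smallest eigenvalue of $S$. Set $u=2I-N/d$, or $u=2I$ if $d=0$. Since $N$ has zero diagonal, we have $I\preceq u\preceq3I$, $\operatorname{tr}u=2p$ and $\langle N,u\rangle=-d$. Also
$$-\nabla L\succeq s\Sigma^{-2}-\Sigma^{-1}\succeq\frac s2\Sigma^{-2}-\frac1{2s}I.$$
For large $\bar A$ it follows that
$$-\langle g,u\rangle\ge\rho d+s\tau^2/2-p/s\gtrsim A.$$
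The Cauchy–Schwarz inequality gives
$$\langle g,u\rangle^2\le\delta^2\langle u,(H_\Sigma+\rho I)u\rangle\le9\delta^2(\tau^2+p\rho).$$
Thus $\delta\gtrsim A(\tau^2+\rho)^{-1/2}$, which proves the first claim because $\tau^2\le A$.

The same bound gives $\delta\gtrsim\tau^3/(\tau^2+\rho)$. By Lemma A1, $\bar\eta\gtrsim\min(1,1/\delta)$, and so $D\gtrsim\min(\delta,\delta^2)$. Finally, $\rho\min(1,\delta^2)\gtrsim\min(\rho,\rho A,A^2)\ge\bar A$, whence
$$\|v\|\le\delta\rho^{-1/2}\lesssim\bar A^{-1/2}\min(\delta,\delta^2).$$
The implied constants do not change when $\bar A$ is increased, so (A2) proves the second claim for large $\bar A$. □

Call the sequence *confined* if it lies in a compact subset of $\mathcal P$ and either $\rho_\infty<\infty$ or $d_k\to0$. The next proof uses the monotonicity of the objective divided by the penalty, a device also used by Zhang et al. (2025, Lemma 3.3).

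LEMMA A5. *Under the hypotheses of Theorem 1, the sequence is confined.*

*Proof.* The quantity $\alpha_k\{L(\Sigma_k)-\min L\}+d_k^2/2$ is nonincreasing. If $\rho_\infty<\infty$, this bounds $L(\Sigma_k)$ and proves the lemma. Assume from now on that $\rho_\infty=\infty$, and put $e_k=\tilde L(\Sigma_k)+\rho_kd_k^2/2$. Then
$$1\le e_k\lesssim1+A_k^{1/2}+A_k^2/\rho_k.\tag{A3}$$

*Step 1: $e_k\le\rho_k^{1/6}$ for infinitely many $k$.* In this step constants may depend on the sequence. Suppose that $e_k>\rho_k^{1/6}$ for all large $k$. Then $A_k\to\infty$ by (A3), so Lemma A4 applies for all large $k$. Since
$$\alpha_{k+1}e_{k+1}\le\alpha_k(e_k-\tilde D_k),\tag{A4}$$
we obtain $e_k\lesssim\rho_k$. By (A3), $A_k\gtrsim\min\{e_k^2,(\rho_ke_k)^{1/2}\}$. Lemma A4 now gives
$$\delta_k^2\gtrsim\min(e_k,\ e_k^4/\rho_k).$$
From $e_k^3\ge\rho_k^{1/2}$ we get $\delta_k^2\gtrsim e_k\alpha_k^{1/2}$. From $1\le e_k\lesssim\rho_k$ we get $\delta_k\gtrsim e_k\alpha_k^{1/2}$. Hence $\tilde D_k\ge ce_k\alpha_k^{1/2}$ for some $c>0$ and all large $k$.

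Put $t_k=\sum_{j<k}\alpha_j^{1/2}$. Iterating (A4) yields $\alpha_k\le\alpha_ke_k\lesssim\exp(-ct_k)$. The increments of $t_k$ are bounded, so comparison with an integral gives
$$\sum_k\alpha_k\lesssim\sum_k(t_{k+1}-t_k)\exp(-ct_k/2)<\infty.$$
This contradicts the hypothesis on the schedule.

*Step 2: (A1) holds for all large $k$ with a single $B$.* Choose $C_2\ge1$ so that $2\tau\le C_2\tilde L$ on $\mathcal P$. By Step 1 there is an index $K$ with $e_K\le b=\rho_K^{1/6}$ and $b$ as large as we please. Put $B=C_2b$. Then $\tau_K\le B$, $d_K^2\le2b^{-5}$ and $\rho_K=b^6$. For large $b$, therefore, (A1) holds at $K$ and $C_1B^4\alpha_K\le1$. We show by induction that, for every $k\ge K$, (A1) holds and
$$\tilde U_{k+1}\le b+C_1B^4(\alpha_K-\alpha_k).\tag{A5}$$

Assume that (A1) holds at $K,\ldots,k$ and that (A5) holds at $K,\ldots,k-1$. There are two cases.

If $A_k\ge\bar A$, then $\tilde D_k\ge0$ by Lemma A4. Inequality (A5) follows from $e_K\le b$ when $k=K$, and from Lemma A3 when $k>K$.

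If $A_k<\bar A$, then $e_k\lesssim1$ by (A3) and $\|v_k\|\lesssim1$ by Lemma A2. By (A2), $\tilde U_{k+1}\lesssim1$ with a constant independent of $b$ and $k$. So (A5) holds for large $b$.

In both cases $\tilde L(\Sigma_{k+1})\le2b$, so $\tau_{k+1}\le B$. Lemma A2 gives $d_{k+1}\lesssim B^2b^{-6}$, and hence $d_{k+1}\le1/(4B)$ for large $b$. Thus (A1) holds at $k+1$, and the induction is complete.

Lemma A2 now shows that $d_k\to0$. Summing the inequality of Lemma A3 for $U$, with $D_k\ge0$, bounds $U_k$ above. Since $L(\Sigma_k)\le U_k$, the sequence is confined. □

The finite length argument below follows Absil et al. (2005). For versions with diminishing steps and inexact descent, see Qiu et al. (2024).

LEMMA A6. *Let $S\succeq0$ and $\sum_k\alpha_k=\infty$. Every confined sequence with admissible steps satisfies conclusions (a)–(c) of Theorem 1.*

*Proof.* Constants may now depend on the sequence, and all estimates are for large $k$. Put $\varepsilon_k=\alpha_{k-1}-\alpha_\infty$.

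If $\rho_\infty=\infty$, then (A1) eventually holds with a fixed $B$, so Lemmas A2 and A3 apply. If $\rho_\infty<\infty$, then there are finitely many jumps, $\bar\eta_k\gtrsim1$ by Lemma A1, and $(\rho_k-\rho_{k-1})d_k^2\lesssim\alpha_{k-1}-\alpha_k$. In either case $d_{k+1}=O(\alpha_k)$ and
$$D_k\gtrsim\delta_k^2\ge\|g_k\|^2/(\tau_k^2+\rho_k)\gtrsim\alpha_k\|g_k\|^2.$$
For a suitable constant $C$, the sequence $W_k=U_k+C\varepsilon_k$ is therefore eventually nonincreasing, and
$$W_k-W_{k+1}\gtrsim\alpha_k\|g_k\|^2\qquad(k\text{ regular}).\tag{A6}$$
By compactness it has a finite limit $W_\infty$. Since $\alpha_k\le\alpha_{k-1}-\alpha_k$ at a jump, we conclude that
$$\sum_{\text{regular}}\alpha_k\|g_k\|^2<\infty,\qquad\sum_{\text{jumps}}(\alpha_k+\|v_k\|)<\infty,\qquad\sum_{\text{regular}}\alpha_k=\infty.\tag{A7}$$

Define
$$h_E(\Sigma)=\begin{cases}L(\Sigma)+\tfrac12\rho_\infty\|\Sigma-\Pi_E\Sigma\|^2,&\rho_\infty<\infty,\\ L(\Pi_E\Sigma),&\rho_\infty=\infty.\end{cases}$$
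Let $\Sigma_*$ be a limit point; it lies in $\mathcal C$ if $\rho_\infty=\infty$. For each $E$ active at $\Sigma_*$, the function $h_E$ is analytic near $\Sigma_*$ and $h_E(\Sigma_*)=W_\infty$. The point $\Sigma_*$ is critical exactly when $\nabla h_E(\Sigma_*)=0$ for one such $E$. By continuity, any pattern active sufficiently near $\Sigma_*$ is active at $\Sigma_*$. Furthermore,
$$\|\nabla h_{E_k}(\Sigma_k)\|\le\|g_k\|+O(\varepsilon_k),\qquad h_{E_k}(\Sigma_k)=W_k+O(\varepsilon_k).\tag{A8}$$
For finite $\rho_\infty$ these estimates follow from $\rho_\infty-\rho_{k-1}=O(\varepsilon_k)$. For infinite $\rho_\infty$ they follow from $d_k=O(\varepsilon_k)$ and $\Pi_{E_k}g_k=\Pi_{E_k}\nabla L(\Sigma_k)$.

(a) Suppose that $\Sigma_*$ is not critical. By (A8) there are a ball $\mathcal O$ about $\Sigma_*$ and $\gamma>0$ such that $\|g_k\|\ge\gamma$ for all large $k$ with $\Sigma_k\in\mathcal O$. At these indices $\|v_k\|\le\alpha_k\|g_k\|^2/\gamma$, so by (A7) the steps taken from $\mathcal O$ have finite total length. The sequence visits the concentric ball of half the radius at arbitrarily late times, and so it eventually stays in $\mathcal O$. Then $\|g_k\|\ge\gamma$ for all large $k$, contradicting (A7).

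(b) Cover the compact set of limit points by finitely many neighbourhoods in which Theorem A1 holds for all active patterns. Both that theorem and the summability hypothesis persist when $\theta$ is increased, so we may use a common $\theta<1$. With $w_k=W_k-W_\infty$, (A8) gives $w_k^\theta\lesssim\|g_k\|+\varepsilon_k^\theta$. For regular $k$ with $g_k\ne0$, (A6) gives $w_k>0$, and concavity yields
$$w_k^{1-\theta}-w_{k+1}^{1-\theta}\gtrsim\frac{\alpha_k\|g_k\|^2}{\|g_k\|+\varepsilon_k^\theta}\ge\alpha_k\|g_k\|-\alpha_k\varepsilon_k^\theta .$$
The left side is summable, and so is $\alpha_k\varepsilon_k^\theta\le\alpha_{k-1}(\alpha_{k-1}-\alpha_\infty)^\theta$. Together with (A7), this gives $\sum_k\|v_k\|<\infty$.

(c) By (A7), $v_k\to0$. A bounded sequence with vanishing increments has a connected set of limit points. By (a) this set consists of isolated points, so it is a single point. □

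Theorem 1 now follows from Lemmas A5 and A6. □

## APPENDIX 2

### *Proof of Proposition 1*

We use the parametric form of Sard's theorem.

THEOREM A2 (Guillemin & Pollack, 1974, Ch. 2, §3). *Let $\Psi(x,y)$ be a smooth map from a product of open subsets of Euclidean spaces into a Euclidean space, whose derivative in $y$ is everywhere surjective. Then, for almost every $y$, the derivative of $\Psi(\cdot,y)$ is surjective at each of its zeros.*

*Proof of Proposition 1.* Restrict $X$ to the open set of full measure on which every $\nu$ columns are linearly independent. Fix $E$ and consider
$$\Psi(\Sigma,X)=\Pi_EH_\Sigma(\Sigma-X^TX/n)\in V_E\qquad(\Sigma\in V_E\cap\mathcal P).$$
The connected components $J$ of the graph $E$ have at most $\nu$ vertices, and matrices in $V_E$ are block diagonal over them. Hence $\Psi$ depends on $X$ only through the blocks $X_J^TX_J$. The $X_J$ are disjoint sets of independent columns, so the map from $X$ to these blocks has surjective derivative. Also, $\Pi_EH_\Sigma$ maps the block diagonal matrices onto $V_E$. Thus Theorem A2 applies, and gives nonsingular Hessians for almost every $X$.

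Next restrict $\Sigma$ to the hyperplane $\Sigma_{ij}=0$ in $V_E$, where $\{i,j\}\in E$. The derivative in $\Sigma$ cannot now be surjective, so by Theorem A2 there are no zeros for almost every $X$. There are finitely many patterns and pairs, and the first claim follows.

For the second claim, apply Theorem A2 to $H_\Sigma(\Sigma-X^TX/n)+\rho(\Sigma-\Pi_E\Sigma)$, with $\Sigma\in\mathcal P$ and $X$ of rank $p$. The zeros are isolated by the inverse function theorem. □

### *Proof of Theorem 2*

We show that the points attracted to an unwanted limit form a null set locally, and then pull this set back to time zero. This is the strategy of Lee et al. (2016), extended to vanishing steps by Panageas et al. (2019) and Muşat & Boumal (2026). Their local analysis treats maps close to the identity. Ours approach a projection, so we argue directly by the classical method of invariant cones.

LEMMA A7. *For any $E$, $\alpha>0$ and $\eta\in(0,1]$, preimages of null sets under the map*
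$$R(\Sigma)=(1-\eta)\Sigma+\eta\{\Pi_E\Sigma-\alpha G_E(\Sigma,\alpha)\}\qquad(\Sigma\in\mathcal P)$$
*are null.*

*Proof.* At $\Sigma=tI$ we have $H_\Sigma=t^{-2}I$, and its derivative in direction $V$ is $Y\mapsto-t^{-3}(VY+YV)$. As $t\to\infty$, the derivative of $G_E(\cdot,\alpha)$ at $tI$ is therefore $t^{-2}(\Pi_E-2I)+O(t^{-3})$. Hence
$$dR(tI)=(1-\eta)I+\eta\Pi_E+\eta\alpha t^{-2}(2I-\Pi_E)+O(t^{-3}).$$
Without the remainder, this operator is self-adjoint with eigenvalues at least $\eta\alpha t^{-2}$. So $dR(tI)$ is invertible for large $t$. The Jacobian determinant is analytic on the connected set $\mathcal P$, and thus vanishes only on a null set. Elsewhere $R$ is a local diffeomorphism, which proves the claim. □

Now let $S$ be generic and $\rho_\infty=\infty$, and fix a point $\Sigma_*$ critical at level $\infty$. Its support $E$ is the only active pattern near $\Sigma_*$. Write $\Pi=\Pi_E$ and $G=G_E$, and let $M$ be the Hessian of $L|_{V_E}$ at $\Sigma_*$. By Lemma A2 and (4), on a small closed ball $\mathcal O$ about $\Sigma_*$ and for large $k$, every halving rule performs the update
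$$T_k(\Sigma)=\Pi\Sigma-\alpha_kG(\Sigma,\alpha_k).\tag{A9}$$
Let $Z_K$ be the Borel set of points whose orbit under $T_K,T_{K+1},\ldots$ stays in $\mathcal O$ and converges to $\Sigma_*$.

LEMMA A8. *Suppose either that $\sum_k\alpha_k<\infty$, or that $\sum_k\alpha_k=\infty$ and $M$ has a negative eigenvalue. If $\mathcal O$ is small enough, then $Z_K$ is null for all large $K$.*

*Proof.* Take two orbits starting in $Z_K$. Write their difference as $x_k+y_k$, with $x_k\in V_E$ and $y_k\perp V_E$; it tends to zero. The derivative of $\Pi G(\cdot,0)$ along $V_E$ at $\Sigma_*$ is $M$. By smoothness of $G$, there is a constant $C$ such that, given $\epsilon\in(0,1]$, for small $\mathcal O$ and large $K$ we have
$$x_{k+1}=x_k-\alpha_k(Mx_k+r_k),\qquad\|r_k\|\le\epsilon\|x_k\|+C\|y_k\|,\qquad\|y_{k+1}\|\le C\alpha_k(\|x_k\|+\|y_k\|).$$

First let $\sum_k\alpha_k<\infty$, and put $C'=\|M\|_{\rm op}+1+C$. If $\|y_k\|\le\|x_k\|$ and $K$ is large, then
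$$\|x_{k+1}\|\ge(1-C'\alpha_k)\|x_k\|\ge2C\alpha_k\|x_k\|\ge\|y_{k+1}\|.$$
So the condition $\|y_k\|\le\|x_k\|$ persists. If $y_K=0$ and $x_K\ne0$, then $\|x_k\|\ge\|x_K\|\prod_{j\ge K}(1-C'\alpha_j)>0$ for all $k\ge K$, which is impossible. Thus $Z_K$ meets each line parallel to $I\in V_E$ at most once, and is null by Fubini's theorem.

In the second case, split $x_k=x_k^-+x_k^+$ along the negative and positive spectral subspaces of $M$. Let $\mu>0$ be the smallest modulus of an eigenvalue of $M$, and choose $\epsilon$ with $(2+C)\epsilon\le\mu/2$. Suppose that
$$\|x_k^+\|\le\|x_k^-\|,\qquad\|y_k\|\le\epsilon\|x_k^-\|.\tag{A10}$$
Then $\|r_k\|\le\mu\|x_k^-\|/2$. For large $K$ it follows that
$$\|x_{k+1}^-\|\ge(1+\mu\alpha_k/2)\|x_k^-\|\ge\|x_{k+1}^+\|,\qquad\|y_{k+1}\|\le3C\alpha_k\|x_k^-\|\le\epsilon\|x_{k+1}^-\|.$$
So (A10) persists. A nonzero initial difference in the negative spectral subspace would therefore grow without bound, since $\sum_k\alpha_k=\infty$. Hence $Z_K$ meets each line parallel to a fixed vector of that subspace at most once, and is null. □

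*Proof of Theorem 2.* The critical points are isolated, hence countable. Under a halving rule, $\Sigma_K$ is the image of $\Sigma_0$ under one of countably many compositions of the maps in Lemma A7. By Lemmas A7 and A8, outside a single null set of initial points the sequence cannot converge to any critical point covered by Lemma A8.

In case (a), Theorem 1(c) gives convergence to a critical point $\Sigma_*$. Its Hessian $M$ is nonsingular and has no negative eigenvalue, so it is positive definite. All $m$ entries indexed by $E$ are nonzero, so near $\Sigma_*$ the set $\mathcal C$ coincides with $V_E$ and only $E$ is active. This proves (a).

In case (b), suppose that a critical point $\Sigma_*$ is a limit point. For large $k$, as long as $\Sigma_k,\ldots,\Sigma_{j-1}$ lie in $\mathcal O$, (A9) and $\Pi\Sigma_*=\Sigma_*$ give
$$\|\Sigma_j-\Sigma_*\|\le\|\Sigma_k-\Sigma_*\|+C\sum_{i\ge k}\alpha_i,$$
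where $C$ bounds $\|G\|$. The right side can be made arbitrarily small by the choice of $k$. The entire sequence therefore converges to $\Sigma_*$, which has been excluded. □

### *Proof of Proposition 2*

Since $S\ne\Sigma_*$, we have $\nabla L(\Sigma_*)\ne0$. For large $k$, (A9) holds and $E_{k+1}=E$. Hence
$$\rho_kN_{k+1}=-(I-\Pi)G(\Sigma_k,\alpha_k)\to-(I-\Pi)\nabla L(\Sigma_*)=-\nabla L(\Sigma_*),$$
which is the first claim.

Under the additional hypothesis, choose $\gamma$ and $\mu$ with $\limsup_k(\rho_{k+1}-\rho_k)<\gamma<\mu<\lambda_{\min}(M)$. Then $\alpha_{k-1}/\alpha_k\to1$, so $d_k\asymp\alpha_k$. This gives the lower bound, because $\|\Sigma_k-\Sigma_*\|\ge d_k$.

For the upper bound, put $x_k=P_k-\Sigma_*$. Taylor expansion gives $\Pi G(\Sigma_k,\alpha_k)=Mx_k+O(\|x_k\|^2+\alpha_k)$. As $x_k\to0$, for large $k$ we have $\|x_{k+1}\|\le(1-\mu\alpha_k)\|x_k\|+C\alpha_k^2$. Since $\rho_{k+1}\le(1+\gamma\alpha_k)\rho_k$, the numbers $z_k=\rho_k\|x_k\|$ satisfy
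$$z_{k+1}\le\{1-(\mu-\gamma)\alpha_k\}z_k+2C\alpha_k\le\max\{z_k,\ 2C/(\mu-\gamma)\}.$$
They are therefore bounded, and $\|\Sigma_k-\Sigma_*\|\le\|x_k\|+d_k=O(\alpha_k)$. □

### *Proof of Theorem 3*

On $V_E$, the loss is a sum of Gaussian losses over the connected components of $E$. By hypothesis each has a nonsingular sample covariance. Hence
$$\mathcal K=\{\Sigma\in\mathcal C:L(\Sigma)\le L(\Omega)+1\}$$
is a compact subset of $\mathcal P$. Choose $r>0$ such that the closed $r$-neighbourhood $\mathcal K_r$ of $\mathcal K$ lies in $\mathcal P$. Let $B\ge1$ bound $\|\Sigma^{-1}\|$ on $\mathcal K_r$, and let $\Lambda$ be a Lipschitz constant for $L$ there. Put
$$\epsilon=\min\{r/4,\ 1/(4B),\ 1/(8\Lambda)\}.$$
Take $\bar\rho\ge C_0B^3$ so large that the bounds on $\|v_k+N_k\|$ and $d_{k+1}$ in Lemma A2 are at most $\epsilon$.

We prove by induction that $P_k\in\mathcal K$ and $d_k\le\epsilon$, under either admissible steps or a halving rule. This holds at $k=0$ because $d_0\le\epsilon$ and $\|P_0-\Omega\|\le2\epsilon$. Suppose that it holds up to $k$. Then (A1) holds up to $k$, so a halving rule takes the unit step, which is the Armijo step. Lemma A2 gives $\|v_j\|\le2\epsilon$ for $j\le k$, and $d_{k+1}\le\epsilon$. Thus $\Sigma_{k+1}$ and $P_{k+1}$ are within $4\epsilon$ of $P_k$, and lie in $\mathcal K_r$.

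Since $\|\Sigma_1-\Omega\|\le3\epsilon$ and $\rho_0d_1^2\lesssim B^4\alpha_0$, summing Lemma A3 gives
$$L(P_{k+1})\le U_{k+1}+\Lambda\epsilon\le U_1+C_1B^4\alpha_0+\Lambda\epsilon\le L(\Omega)+4\Lambda\epsilon+CB^4/\bar\rho,$$
with $C$ depending only on $p$ and $S$. If also $\bar\rho\ge2CB^4$, then $P_{k+1}\in\mathcal K$, and the induction is complete.

The iterates lie in $\mathcal K_r$ and $d_{k+1}\lesssim B^2\alpha_k$, so the sequence is confined. When $\sum_k\alpha_k=\infty$, Lemma A6 gives the conclusions of Theorem 1. The proof of Theorem 2 used $S\succ0$ only through those conclusions, so it applies as well. □
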